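# The Critical Sample Size of the Constrained Dantzig Selector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained Dantzig selector minimizes the $L_1$-norm over vectors whose nonzero components exceed a threshold, under two levels of correlation constraints. It is known to attain the oracle rate up to a factor $\log n$ instead of $\log p$. For Gaussian designs, however, the conditions behind this result require about $2s\log(p/s)$ observations, where $s$ is the sparsity. We ask how many observations the estimator really needs. We find a sharp threshold, with an explicit formula, for every signal in the thresholded parameter space. Above the threshold the $\log n$ rate holds, even when no restricted eigenvalue condition does. Below it the estimator misses even the $\log p$ rate. The threshold depends on the amplitudes of the signal and on the noise level. As the amplitudes grow, it moves continuously from the information-theoretic limit to the Donoho–Tanner value $2s\log(p/s)$. The failure result is proved through a continuous form of the spread lemma, and it covers sparsity levels beyond $\sqrt p$.

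## 1 Introduction

The dimensionality $p$ affects sparse regression in two ways. It inflates the estimation error by a logarithmic factor, and it inflates the sample size $n$ at which the error bound starts to hold. Kong, Zheng and Lv (2016) addressed the first effect with the constrained Dantzig selector. This variant of the Dantzig selector (Candès and Tao, 2007) works in the thresholded parameter space of Fan and Lv (2013), and its rates involve $\log n$ in place of $\log p$. Their simulations also show recovery from fewer observations than other $L_1$ methods need. Their theory does not account for this second gain, because it assumes the uniform uncertainty principle or a restricted eigenvalue condition. Either assumption implies that plain $L_1$ minimization already recovers the signal from noiseless data. It is natural to ask whether the threshold in the parameter space really saves observations, and how many.

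Two lines of work bear on this question. For Gaussian designs and sparsity $s=o(p)$, plain $L_1$ minimization needs about $2s\log(p/s)$ observations, whatever the amplitudes of the signal (Donoho and Tanner, 2009; Amelunxen et al., 2014). Later methods that attain oracle rates under weak signal strength conditions, such as those of Feng and Zhang (2019) and Ndaoud (2020), also rely on restricted eigenvalue or isometry conditions. On the information-theoretic side, the sample size needed for support recovery under a minimum signal strength was studied up to constants by Wainwright (2009), Wang et al. (2010) and Rahnama Rad (2011). Scarlett and Cevher (2017) obtained sharp or nearly sharp constants for coefficients with a known distribution.

The closest earlier results concern binary signals. Building on Gamarnik and Zadik (2017), Reeves, Xu and Zadik (2019) proved a sharp transition at $2s\log(p/s)/\log(1+s/\sigma^2)$, where $\sigma$ is the noise level. Their estimator knows $s$ and the nonzero value, and their second moment proof of impossibility requires $s\le p^{1/2-c}$ for some $c>0$. Neither line of work determines the behavior of the constrained Dantzig selector. Its feasible set is not convex, and it knows neither the sparsity nor the amplitudes.

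We make three contributions. First, we find the critical sample size of the constrained Dantzig selector, with its exact constant, for an arbitrary signal in the thresholded space. Let $\lambda$ be the threshold, $L=\log(p/s)$ and $\ell=\log(1+s\lambda^2/\sigma^2)$. If all nonzero coefficients have magnitude $A\lambda$ with $1\le A\le 2L$, the answer is
$$n^*=s\,\frac{A(2L+\ell)}{A+\ell}.$$
At $A=1$ this is asymptotically the binary threshold plus $s$. At $A=2L$ it is the Donoho–Tanner threshold. Second, we show that for nearly flat signals at the level $\lambda$, no estimator reaches the $\log n$ rate from asymptotically fewer observations. Third, we find the sample size at which spurious sparse local minimizers disappear.

The main difficulty is to construct competing feasible points just below $n^*$. In place of a second moment calculation, we use the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021). The connection between that lemma and planted models was developed by Mossel et al. (2022).

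Section 2 defines the estimator and the critical sample size. Section 3 states the results, Section 4 evaluates the formula in examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 The estimator and its critical sample size

Consider the linear model
$$y=X\beta_0+\varepsilon,\tag{1}$$
where $X=(x_1,\dots,x_p)$ is $n\times p$ and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. Let $S=\operatorname{supp}(\beta_0)$ and $s=|S|$. For $\lambda>0$, put
$$\mathcal B_\lambda=\{\beta\in\mathbb R^p:\ \beta_j=0\text{ or }|\beta_j|\ge\lambda\text{ for each }j\}.$$
Fix constants $c_1\ge c_0>\sqrt2$, and set $\lambda_0=c_0\sigma\sqrt{(\log n)/n}$ and $\lambda_1=c_1\sigma\sqrt{(\log p)/n}$. We call $\beta$ *feasible* if $\beta\in\mathcal B_\lambda$ and
$$|n^{-1}x_j^T(y-X\beta)|\le\lambda_0 1_{\{\beta_j\ne0\}}+\lambda_1 1_{\{\beta_j=0\}},\qquad j=1,\dots,p.\tag{2}$$
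A constrained Dantzig selector $\widehat\beta$ is a feasible point of least $L_1$-norm.

All limits are taken as $s\to\infty$, and "with high probability" means with probability tending to one.

**Condition 1.** The entries of $X$ are independent $N(0,1)$, the vector $\beta_0\in\mathcal B_\lambda$ is deterministic, and $s\le n\le p^\alpha$ for a constant $\alpha\in(0,1)$.

**Condition 2.** $\lambda_1=o(\lambda)$ and $\sigma^2=o(s\lambda^2)$.

Kong et al. (2016) require $\lambda$ to be at least of order $\lambda_1^2/\lambda_0$. The first part of Condition 2 is weaker than this whenever $\log n=o(\log p)$. The second part follows from the first when $n=O(s\log p)$, which is the range of interest.

Recall that $L=\log(p/s)$ and $\ell=\log(1+s\lambda^2/\sigma^2)$. Both tend to infinity. For nonzero $u\in\mathbb R^S$, write $R(u)=\|u\|_2^2/\|u\|_1$, and let
$$\mathcal U=\{u\ne0:\ 0\le u_j\le|\beta_{0,j}|/\lambda\text{ for }j\in S,\ \ R(u)\le2L\}.$$
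The *critical sample size* is
$$n^*=\max_{u\in\mathcal U}n(u),\qquad n(u)=\|u\|_1\,\frac{2L+\ell}{R(u)+\ell}.\tag{3}$$
Let $u^*$ be a maximizer. We allow $\sigma=0$, with the conventions $\ell=\infty$, $0\cdot\infty=0$ and $n(u)=\|u\|_1$.

For a given $L_1$-norm, the $L_2$-norm is minimized by a clipped vector $u_j=\min(|\beta_{0,j}|/\lambda,t)$. Hence (3) is a one-dimensional maximization over $t$. On $\mathcal U$ we have
$$\|u\|_1\le n(u)\le 2L\|u\|_1/R(u)\le2sL.\tag{4}$$
Taking $u=(1,\dots,1)$ for the lower bound gives
$$\{1-o(1)\}\,n_0\le n^*\le2sL,\qquad\text{where } n_0=s+2sL/\ell.\tag{5}$$

A heuristic count explains (3). Shrinking the true coefficients by $\lambda u$ frees enough $L_1$-norm to include $k=\|u\|_1$ noise covariates at the level $\lambda$. There are about $e^{kL}$ ways to choose them. Their sum has the required component along the removed signal with probability about $e^{-nR(u)/2}$. Its other components must cancel down to the noise level. Since the $k$ coefficients can be adjusted slightly, this has probability about $e^{-(n-k)_+\ell/2}$. The product of the three factors exceeds one exactly when $n<n(u)$.

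## 3 Main results

Throughout, $\theta\in(0,1/2)$ is fixed. Let $\mathrm{FS}(\beta)=|\{j:\operatorname{sgn}\beta_j\ne\operatorname{sgn}\beta_{0,j}\}|$ be the number of false signs.

### 3.1 The phase transition

**Theorem 1.** *Assume Conditions 1 and 2, and let $n\ge(1+\theta)n^*$. With high probability $\beta_0$ is feasible, and every feasible $\beta$ with $\|\beta\|_1\le\|\beta_0\|_1$ satisfies*
$$\begin{aligned}\|\beta-\beta_0\|_2&\le C\sqrt s\,\lambda_0,&\qquad n^{-1/2}\|X(\beta-\beta_0)\|_2&\le C\sqrt s\,\lambda_0,\\ \|\beta-\beta_0\|_1&\le Cs\lambda_0,&\mathrm{FS}(\beta)&\le Cs(\lambda_0/\lambda)^2,\end{aligned}\tag{6}$$
*where $C$ depends only on $\theta$. In particular, (6) holds for every constrained Dantzig selector.*

These are the $\log n$ rates of Kong et al. (2016). Theorem 1 gives them without a restricted eigenvalue condition, and often at sample sizes $n=o\{s\log(p/s)\}$, where such conditions fail. Sign consistency follows when $\lambda^2>Cs\lambda_0^2$.

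**Theorem 2.** *Assume Conditions 1 and 2, and let $n\le(1-\theta)n^*$. With high probability the feasible set is nonempty, and every constrained Dantzig selector satisfies*
$$\|\widehat\beta\|_1\le\|\beta_0\|_1-\frac{\theta\lambda}5\max(s,\|u^*\|_1),\qquad\|\widehat\beta-\beta_0\|_2\ge\frac\theta5\sqrt s\,\lambda .$$
*If also $n\ge(1+\theta)n_0$, then with high probability it selects at least $\theta s/100$ noise covariates.*

Since $\lambda/\lambda_1\to\infty$, the error below $n^*$ is of larger order than the usual rate $\sqrt s\,\lambda_1$. Thus the estimator passes directly from missing the $\log p$ rate to attaining the $\log n$ rate.

### 3.2 Comparison with arbitrary estimators

Let $\mathcal S$ be the set of vectors with exactly $s$ nonzero components, all in $[\lambda,(1+1/L)\lambda]$.

**Theorem 3.** *Assume Conditions 1 and 2 with $\sigma>0$, and let $n\le(1-\theta)n_0$. For every constant $C>0$ and every estimator $\widetilde\beta$,*
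$$\inf_{\beta_0\in\mathcal S}\mathrm{pr}\big(\|\widetilde\beta-\beta_0\|_2\le C\sqrt s\,\lambda_0\big)\to0.$$

The proof is a standard change of measure. Its role is to calibrate (3), which gives
$$n^*\le n_0\,\|\beta_0\|_1/(s\lambda).$$
Hence $n^*\sim n_0$ on $\mathcal S$, and the constrained Dantzig selector attains the optimal sample size there, including the constant, without knowing $s$. It needs $O(n_0)$ observations whenever the average nonzero amplitude is $O(\lambda)$.

### 3.3 Sparse local minimizers

The feasible points with a given sign pattern form a polyhedron, and distinct polyhedra are at distance at least $\lambda$. Each nonempty one therefore contains a local minimizer of the $L_1$-norm over the feasible set. Kong et al. (2016, Theorem 3) showed that local minimizers with at most $c_2s$ nonzero components are accurate under restricted and sparse eigenvalue conditions. For Gaussian designs we can say exactly when this conclusion holds.

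**Theorem 4.** *Assume Conditions 1 and 2, and fix $c_2\ge1$.*

*(a) If $n\ge(1+\theta)c_2n_0$, then with high probability every feasible $\beta$ with $\|\beta\|_0\le c_2s$ satisfies (6).*

*(b) If $n\le(1-\theta)c_2n_0$ and $\|\beta_0\|_2^2=O(s\lambda^2)$, then with high probability there is a local minimizer with at most $c_2s$ nonzero components, none of them in $S$.*

By part (a) with $c_2=1$, the sparsest feasible point attains (6) from $(1+\theta)n_0$ observations for every signal in $\mathcal B_\lambda$. The ratio $n^*/n_0$ therefore measures the cost of using the $L_1$ objective on this feasible set.

## 4 Examples

**Equal amplitudes.** Let $|\beta_{0,j}|=A\lambda$ on $S$. Then $u^*$ is constant and equal to $A'=\min(A,2L)$, so
$$n^*=sA'(2L+\ell)/(A'+\ell).$$
If $\ell=o(L)$, as is typical in ultra-high dimensions, then $n^*\sim2sL\cdot A/(A+\ell)$. In that regime the threshold saves a nonvanishing fraction of the $2sL$ observations exactly when $A=O(\ell)$.

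**Bounded amplitudes.** Let $\lambda/\sigma$ be fixed and $\|\beta_0\|_\infty=O(\lambda)$. Then $\ell\sim\log s$ and
$$n^*\sim\frac{\|\beta_0\|_1}\lambda\Big\{1+\frac{2\log(p/s)}{\log s}\Big\}.$$
If $s\sim p^b$ with $0<b<1$, the factor in braces tends to $(2-b)/b$. The critical sample size is then linear in $s$.

**A few large coefficients.** Suppose that $\ell=o\{\min(L,s)\}$. For a constant $\mu>0$, let $\lfloor\mu s/\ell\rfloor$ coefficients exceed $2L\lambda$, and let the other nonzero coefficients equal $\lambda$. Clipping at $t=x\ell\in[1,2L]$ gives $n(u)\sim n_0(1+\mu x)^2/(1+\mu x+\mu x^2)$. Maximizing yields
$$\frac{n^*}{n_0}\to\begin{cases}(1-\mu/4)^{-1},&\mu<2,\\ \mu,&\mu\ge2.\end{cases}$$
Strengthening a vanishing fraction of the signals thus raises the required sample size by a constant factor. For $\mu<2$, the critical competitor removes the small coefficients and only part of each large one.

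## 5 Discussion

The threshold in the parameter space does save observations, and (3) quantifies the saving. It is largest when the coefficients are close to the threshold, and it disappears when they all exceed $2\lambda\log(p/s)$.

Our results describe the solutions of a nonconvex program. They do not give a polynomial-time method for finding a good solution below $2s\log(p/s)$, and they do not analyze the active-set algorithm of Kong et al. (2016). Correlated designs, sparsity proportional to $p$, and the width of the transition window are also left open.

## Appendix: Proofs of main results

By rescaling we take $\lambda=1$, so that $\sigma^2=o(s)$ and $\sigma^2\log p=o(n)$. Also $L\le\log p\le L/(1-\alpha)$. The letter $C$ denotes positive constants that may change from line to line. All $o(\cdot)$ terms are deterministic and uniform over the feasible points considered.

**Results used.** In (F1) and (F2), $G$ is an $n'\times k$ standard Gaussian matrix with $n'\ge k$, and $s_{\min}(G)$ is its smallest singular value.

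(F1) For $t>0$, $\mathrm{pr}\{s_{\min}(G)\le\sqrt{n'}-\sqrt k-t\}\le e^{-t^2/2}$ (Davidson and Szarek, 2001).

(F2) With $d=n'-k+1$, we have $\mathrm{pr}\{s_{\min}(G)\le t\}\le(et\sqrt{n'}/d)^d$ (Chen and Dongarra, 2005; see Halko et al., 2011, Proposition A.3). For $k=1$ this follows from the chi-squared Chernoff bound.

(F3) With high probability, $\|Xz\|_2\ge\frac14\sqrt n\|z\|_2-9\sqrt{\log p}\,\|z\|_1$ for all $z\in\mathbb R^p$ (Raskutti et al., 2010).

(F4) A hypergraph, with repeated edges allowed, is *$\kappa$-spread* if each vertex set $J$ lies in at most a fraction $\kappa^{-|J|}$ of the edges. There are a universal constant $C_*$ and a sequence $\epsilon_k\to0$ with the following property. If a $\kappa$-spread hypergraph on a finite set $\Omega$ has edges of size at most $k$, then a uniformly random subset of size $\lceil C_*\kappa^{-1}|\Omega|\log k\rceil$ contains an edge with probability at least $1-\epsilon_k$ (Frankston et al., 2021, Theorem 1.6).

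### Proof of Theorem 1

**High probability events.** Since $c_1\ge c_0>\sqrt2$ and $s\le n$, Gaussian tail bounds give, with high probability,
$$\|X_S^T\varepsilon\|_\infty\le n\lambda_0,\qquad\|X^T\varepsilon\|_\infty\le n\lambda_1.\tag{7}$$
On this event $\beta_0$ is feasible.

We also use the quotient property of Gaussian matrices (see Wojtaszczyk, 2010), which has a short proof in our regime. Choose $t\asymp\sqrt{\log p}$ such that $\mathrm{pr}\{|N(0,1)|\ge t\}\ge p^{-(1-\alpha)/2}$. Each unit vector $z\in\mathbb R^n$ satisfies $\mathrm{pr}(\|X^Tz\|_\infty<t)\le\exp(-p^{(1+\alpha)/2})$. Take a union bound over a $(1/p)$-net of size at most $(3p)^n$, and note that $\max_j\|x_j\|_2\le p$ with high probability. This gives $\|X^Tz\|_\infty\ge(t-1)\|z\|_2$ for all $z$.

For feasible $\beta$, write
$$\delta=\beta-\beta_0,\qquad T=\operatorname{supp}(\beta)\setminus S,\qquad k=|T|,\qquad m=\|\beta\|_0.$$
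By (2) and (7), $\|X^TX\delta\|_\infty\le2n\lambda_1$. So with high probability all feasible points satisfy
$$\|X\delta\|_2\le C\sigma\sqrt n.\tag{8}$$

**(1) An inequality for all feasible points.** Define
$$M=\min(L,\ell)^{1/3},\qquad\gamma^2=2\log(Mp/s),\qquad\Gamma=\gamma^2+2\log(1+\gamma)=\{2+o(1)\}L.$$
Let $\psi(t)=\min(t^2,\gamma^2)$ and $\ell_k=\log(1+k/\sigma^2)$.

**Lemma 1.** *Let $\mathcal N$ be a set of at most $e^n$ vectors in the unit ball of $\mathbb R^n$, depending only on $X_S$. With high probability, every feasible $\beta$ with $k\ge1$ and every $\omega\in\mathcal N$ satisfy*
$$(n-m-1)_+\,\ell_k\le\sum_{j\in T}\{\Gamma-\psi(x_j^T\omega)\}+Cn.\tag{9}$$

*Proof.* The right side is positive, so we may assume $d=n-m-1\ge1$. Condition on $X_S$, and fix $\omega$, $T$ and $S'=S\cap\operatorname{supp}(\beta)$. Choose a subspace of dimension $|S'|+2$ containing $\omega$, $X\beta_0$ and the columns of $X_{S'}$. Let $P$ be the projection onto its orthogonal complement.

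The subspace contains $X_S\delta_S$, so $PX\delta=PX_T\delta_T$. Since $\|\delta_T\|_2\ge\sqrt k$, inequality (8) implies
$$s_{\min}(PX_T)\le C\sigma\sqrt{n/k}.\tag{10}$$
In an orthonormal basis, $PX_T$ is a standard Gaussian matrix of size $(d+k-1)\times k$. If $\sigma=0$, then (10) has probability zero and we are done. Otherwise, (F2) and $(en/d)^d\le e^n$ bound its probability by
$$e^{Cn}\min(1,\sigma^2/k)^{d/2}\le\exp(C_1n-d\ell_k/2).$$

The variables $x_j^T\omega$, $j\in T$, are independent of each other and of $PX_T$. For $Z\sim N(0,1)$,
$$Ee^{\psi(Z)/2}=2\gamma/\sqrt{2\pi}+e^{\gamma^2/2}\,\mathrm{pr}(|Z|>\gamma)\le1+\gamma,$$
and the same bound holds for smaller variances. By Markov's inequality, the probability that (10) holds and $\sum_{j\in T}\psi(x_j^T\omega)>k\Gamma+C_2n-d\ell_k$ is at most
$$e^{(C_1-C_2/2)n}\{(1+\gamma)e^{-\Gamma/2}\}^k\le e^{(C_1-C_2/2)n}(s/p)^k.$$
Summing over $T$, $S'$ and $\omega$ gives at most $e^{(C_1-C_2/2)n}e^s2^se^n$. This tends to zero for large $C_2$. ∎

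**(2) Points with few false positives.**

**Lemma 2.** *If $n\ge(1+\theta/2)n_0$, then with high probability every feasible $\beta$ with $k<\theta s/100$ satisfies (6).*

*Proof.* We have $n-s\ge2\theta n/5$, and hence $n-m-1\ge\theta n/3$. For $k\ge1$, Lemma 1 with $\mathcal N=\{0\}$ gives
$$\theta n\ell_k/3\le3kL+Cn.\tag{11}$$
If $\sigma=0$ this is impossible, so $k=0$. If $\sigma>0$, concavity gives
$$\frac{\ell_k}k\ge\frac{\ell_{\theta s/100}}{\theta s/100}\ge\frac{50\ell}{\theta s}.$$
Since $2sL/\ell\le n$, it follows that $3kL\le3\theta n\ell_k/100$. Then (11) forces $\ell_k\le C$. In both cases $k\le C\sigma^2$.

There are only $e^{o(n)}$ sets $T$ of size at most $C\sigma^2$, because $\sigma^2\log p=o(n)$. By (F1), with high probability they all satisfy
$$s_{\min}(X_{S\cup T})\ge\sqrt n-\sqrt s-o(\sqrt n)\ge\theta\sqrt n/6.$$
For $j\in S\cap\operatorname{supp}(\beta)$ we have $|x_j^TX\delta|\le2n\lambda_0$. Every other $j$ with $\delta_j\ne0$ has $|\delta_j|\ge1$ and $|x_j^TX\delta|\le2n\lambda_1$. Therefore
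$$(\theta/6)^2\|\delta\|_2^2\le n^{-1}\|X\delta\|_2^2\le2\lambda_0\sqrt s\,\|\delta\|_2+2\lambda_1\|\delta\|_2^2.$$
As $\lambda_1\to0$, this gives the $L_2$ and prediction bounds. The other two bounds follow from $\|\delta\|_0\le2s$ and $\mathrm{FS}(\beta)\le\|\delta\|_2^2$. ∎

By (5), Lemma 2 applies under the hypothesis of Theorem 1. It remains to exclude feasible points with $\|\beta\|_1\le\|\beta_0\|_1$ and $k\ge\theta s/100$. Let $\beta$ be such a point.

**(3) Consequences of the $L_1$ inequality.** For $j\in S$, put $w_j=\min(|\delta_j|+1,|\beta_{0,j}|)$. Let $B=\|w\|_1\ge s$ and $R=R(w)$. For $j\in S$,
$$|\beta_{0,j}|-|\beta_j|+1_{\{\beta_j\ne0\}}\le w_j,\qquad|\beta_{0,j}|-|\beta_j|+|\delta_j|\le2w_j.$$
The first inequality uses that $|\beta_j|\ge1$ when $\beta_j\ne0$. The second follows from the triangle inequality for either value of $w_j$. Since $k\le\|\delta_T\|_1\le\sum_{j\in S}(|\beta_{0,j}|-|\beta_j|)$, summation gives
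$$m\le B,\qquad\|\delta_T\|_1\le B,\qquad\|\delta\|_1\le2B.\tag{12}$$
By (F3), (8) and $\sigma^2\le B$, we also have
$$\sqrt n\,\|\delta\|_2\le C(\sqrt{nB}+B\sqrt L).\tag{13}$$

**(4) Alignment of the false positives.** Let $S_1=\{j:|\beta_{0,j}|>M\}$. The vector $M1_{S_1}$ is zero or lies in $\mathcal U$, so (4) gives $|S_1|\le n^*/M\le n/M$. By (F1), $s_{\min}(X_{S_1})\ge\{1-o(1)\}\sqrt n$ with high probability.

Let $\mathcal N$ be a $(1/M)$-net of the unit sphere in the column space of $X_{S_1}$, with $|\mathcal N|\le(3M)^{n/M}=e^{o(n)}$. If $S_1$ is empty, take $\mathcal N=\{0\}$.

Set $\gamma_j=\gamma$ for $j\notin S$, and $\gamma_j=\sqrt{2\log M}$ for $j\in S\setminus S_1$. We claim that with high probability
$$\sum_{j\notin S_1}(|x_j^T\omega|-\gamma_j)_+^2=o(n)\quad\text{for all }\omega\in\mathcal N.\tag{14}$$
Indeed, $E(|Z|-t)_+^2\le e^{-t^2/2}$, so given $X_{S_1}$ the sum has mean at most $2s/M$. Its square root is a 1-Lipschitz function of independent standard normal variables. Gaussian concentration and a union bound over $\mathcal N$ prove (14).

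Choose $\omega\in\mathcal N$ with $\omega^TX_{S_1}\delta_{S_1}\ge(1-1/M)\|X_{S_1}\delta_{S_1}\|_2$. Put
$$\psi_j=\psi(x_j^T\omega),\qquad W=\sum_{j\in T}|\delta_j|\sqrt{\psi_j}\le\gamma B.$$
Then (8) and (14) give
$$\begin{aligned}\{1-o(1)\}\sqrt n\,\|\delta_{S_1}\|_2&\le\|X\delta\|_2+\sum_{j\notin S_1}|\delta_j|\,|x_j^T\omega|\\&\le C\sigma\sqrt n+W+\sqrt{2\log M}\,\|\delta\|_1+o(\sqrt n)\|\delta\|_2.\end{aligned}$$
Since $w_j\le M$ outside $S_1$, we have $\|w\|_2\le\|\delta_{S_1}\|_2+\sqrt s+\sqrt{MB}$. Together with (12) and (13), this yields
$$\sqrt n\,\|w\|_2\le W+o(B\sqrt L)+C\sqrt{nMB}.$$
Square both sides and divide by $B$. Using $W=O(B\sqrt L)$ and $\sqrt{BL\cdot nM}\le BL/M+nM^2$, we obtain
$$nR\le W^2/B+o(BL)+CnM^2.\tag{15}$$

**(5) Conclusion.** For $j\in T$ we have $|\delta_j|\ge1$ and $\psi_j\le\Gamma$. By the Cauchy–Schwarz inequality and (12),
$$\sum_{j\in T}(\Gamma-\psi_j)\le\sum_{j\in T}|\delta_j|(\Gamma-\psi_j)\le\Gamma B-W^2/B.$$
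Also $\ell_k\ge\ell-\log(100/\theta)$ and $m\le B$. Substituting these bounds and (15) into (9) gives
$$nR+(n-B-1)_+\ell\le\{2+o(1)\}LB+CnM^2.$$
The last term can be absorbed, because $M^2=o\{\min(L,\ell)\}$ and $n\min(L,\ell)\le(B+1)L+(n-B-1)_+\ell$. Hence, for some $B'=\{1+o(1)\}B$,
$$nR+(n-B')_+\ell\le2LB'.\tag{16}$$

If $R\le2L$, then $w\in\mathcal U$, and (16) gives $n\le\{1+o(1)\}n(w)$. If $R>2L$, then $u=(2L/R)w\in\mathcal U$ and $n(u)=2LB/R$, so (16) gives $n\le\{1+o(1)\}n(u)$. Both cases contradict $n\ge(1+\theta)n^*$. ∎

### Proof of Theorem 2

**(1) A continuous spread lemma.**

**Lemma 3.** *Let $\nu$ be a probability measure on $\mathbb R^n$, let $K\ge1$, and let $f:(\mathbb R^n)^k\to[0,\infty)$ be measurable. Suppose that $\int f\,d\nu^k\ge1/2$, and that for every nonempty $I\subset\{1,\dots,k\}$ and all $(z_j)_{j\in I}$,*
$$\int f(z_1,\dots,z_k)\prod_{j\notin I}\nu(dz_j)\le K^{|I|}.\tag{17}$$
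*Then, with probability at least $1-\epsilon_k$, a sample of $\lceil6C_*Kk\log k\rceil$ independent draws from $\nu$ contains $k$ members, with distinct indices and in some order, at which $f>0$.*

*Proof.* Label the vertices of $\Omega=\{1,\dots,k\}\times\{1,\dots,H\}$ with independent draws from $\nu$. A transversal consists of one vertex from each of the $k$ parts. Its weight is the value of $f$ at its labels. For a partial transversal $J$, let $A_J$ be the average weight of its completions.

Given the labels of $J$, the mean of $A_J$ is at most $K^{|J|}$ if $J\neq\emptyset$, and at least $1/2$ if $J=\emptyset$. Since $f\le K^k$, changing one other label changes $A_J$ by at most $K^k/H$. By the bounded differences inequality, $A_J$ deviates from this mean by more than $1/4$ with probability at most $2\exp\{-H/(8kK^{2k})\}$.

There are $(H+1)^k$ partial transversals. So, with probability tending to one as $H\to\infty$, every nonempty $J$ lies in transversals carrying a fraction
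$$H^{-|J|}A_J/A_\emptyset\le(5K/H)^{|J|}$$
of the total weight. Approximating the positive weights by rationals gives an $H/(6K)$-spread hypergraph whose edges all have $f>0$.

Now apply (F4). The labels of the random vertex subset are independent draws from $\nu$, and their number does not depend on $H$. Letting $H\to\infty$ proves the lemma. ∎

**(2) Construction of feasible points.**

**Lemma 4.** *Let $b\in\mathcal B_1$ be deterministic and supported in $S$. Let $B\ge s$, $V=\|\beta_0-b\|_2^2$ and $R=V/B$. Suppose that*
$$B=O\{s\min(R,L)\},\qquad V\le B^2,\qquad n\log(2+R)=o(LB),\tag{18}$$
$$nR+\ell\{n-(1-\theta)B\}_+\le\{2-2\theta+o(1)\}LB.\tag{19}$$
*Then with high probability there is a feasible $\beta$ that equals $b$ on $S$ and has exactly $k=\lceil(1-\theta/4)B\rceil$ nonzero components outside $S$, all in $[1,(1+1/L)^3]$.*

*Proof.* Put $\eta=1/L$ and $q=\min\{n,\lceil(1-\theta)B\rceil\}-1$. Then
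$$q\le(1-\theta/2)k,\qquad n-1-q\le\{n-(1-\theta)B\}_+,\qquad n=o(kL).$$
We define a target vector $v$ and a parameter $D>0$ in two cases.

- *Exact case*, $n\le(1-\theta)B$. Let $v=y-Xb$, and let $D>0$ be arbitrary. Here $q=n-1$.
- *Inexact case*, $n>(1-\theta)B$. Here $k\le2n$, and (19) forces $\sigma>0$. Let $v=y-Xb-\varepsilon/2$ and $1/D=4/\sigma^2-1/k$.

In the inexact case, leaving half of the noise in the residual will produce a cancellation in the constraints at level $\lambda_0$.

By (18), $V\ge B^2/(Cs)\ge s/C$, so $\sigma^2=o(V)$. We condition on $(X_S,\varepsilon)$ in a high probability event on which
$$\begin{gathered}\|v\|_2^2=\{1+o(1)\}nV,\qquad\max_{j\in S}\|x_j\|_2^2\le\{1+o(1)\}n,\qquad\|X_S^T\varepsilon\|_\infty\le n\lambda_0,\\ \big|\|\varepsilon\|_2^2-n\sigma^2\big|\le\sigma^2\sqrt{n\log n},\qquad|\varepsilon^TX(\beta_0-b)|\le\sigma\sqrt{nV}(\log n)^{1/4}.\end{gathered}\tag{20}$$
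The columns outside $S$ remain independent standard Gaussian vectors.

*The planted law.* Let $\omega=v/\|v\|_2$ and $g=\|v\|_2/\{k(1+\eta)^2\}$. Then $g^2=\{1+o(1)\}nV/k^2$, and (18) and (19) give $1/C\le g^2\le CL$. Hence $\pi_g=\mathrm{pr}\{g\le Z\le(1+\eta)g\}$ satisfies
$$\log(1/\pi_g)\le g^2/2+o(L).\tag{21}$$

Write $z_j=g_j\omega+G_j$ with $G_j\perp\omega$, and regard $G=(G_1,\dots,G_k)$ as an $(n-1)\times k$ matrix. Define a joint law for $(z_1,\dots,z_k)$ and a vector $a\in\mathbb R^k$ as follows.

- The $g_j$ are independent standard normal variables conditioned to lie in $[g,(1+\eta)g]$. They are independent of $(a,G)$.
- The vector $a$ is uniform on $[1,1+\eta]^k$. Put $Q=\|a\|_2^2$.
- Given $a$, the density of $G$ with respect to the standard Gaussian law is
$$h_a(G)=(1+Q/D)^{(n-1)/2}\exp\{-\|Ga\|_2^2/(2D)\}.$$

Equivalently, given $a$, we have $G=\widetilde G+\xi a^T/Q$. Here $\xi=Ga\sim N(0,D'I_{n-1})$ with $1/D'=1/D+1/Q$, and $\widetilde G$ is an independent standard Gaussian matrix with its rows projected onto $a^\perp$.

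Put $\rho=\|v\|_2/\sum_ja_jg_j$, which lies in $[1,(1+\eta)^2]$. Giving $z_j$ the coefficient $\rho a_j\in[1,(1+\eta)^3]$ leaves the residual
$$r=y-Xb-\rho\sum_ja_jz_j=\begin{cases}-\rho\xi&\text{in the exact case},\\ \varepsilon/2-\rho\xi&\text{in the inexact case}.\end{cases}$$

Call $(z,a)$ *good* if $G$ has at least $q$ singular values no smaller than $\theta\sqrt k/5$, and the following holds.

- In the exact case, $\|r\|_2^2\le4nD$.
- In the inexact case, $\|r\|_2\le\sigma\sqrt n$, $\|X_S^Tr\|_\infty\le n\lambda_0$ and $\max_j|z_j^Tr|\le n\lambda_0$.

*The planted configuration is good with high probability.* On $a^\perp$, the matrix $G$ acts as an $(n-1)\times(k-1)$ standard Gaussian matrix. Applying (F1) to the transpose of a block of $q$ rows gives the singular value requirement. In the exact case, the bound on $r$ follows from $D'\le D$, with a probability bound that is uniform in $D$.

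In the inexact case, $D'=\{1+O(\eta)\}\sigma^2/4$. With high probability,
$$\|\xi\|_2^2=D'\{n+O(\sqrt{n\log n})\},\qquad|\xi^T\varepsilon|\le\sigma^2\sqrt{n\log n}.\tag{22}$$
Thus $\|r\|_2^2=\{1/2+o(1)\}n\sigma^2$. Since $c_0>\sqrt2$, a Gaussian tail bound gives $\rho\|X_S^T\xi\|_\infty\le n\lambda_0/2$ with high probability. Together with (20), this gives $\|X_S^Tr\|_\infty\le n\lambda_0$.

For the planted columns,
$$z_j^Tr=\frac{g_j\,\omega^T\varepsilon}2-\frac{\rho a_j\|\xi\|_2^2}Q+\frac{a_j\,\xi^T\varepsilon}{2Q}+\widetilde G_j^Tr.\tag{23}$$
We have $g_j\omega^T\varepsilon=\{1+O(\eta)\}v^T\varepsilon/k$ and $v^T\varepsilon=\|\varepsilon\|_2^2/2+\varepsilon^TX(\beta_0-b)$. Use (20), (22), $\sqrt V\le2k$ and $\sigma=o(k)$. Each of the first two fractions in (23) then equals
$$\{1+O(\eta)\}\frac{n\sigma^2}{4k}+o(n\lambda_0),$$
and the third is $o(n\lambda_0)$. The leading terms cancel, and
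$$\frac{\eta n\sigma^2}k=\sigma\sqrt n\cdot\frac{\sqrt{n/k}}L\cdot\frac\sigma{\sqrt k}=o(n\lambda_0).$$
Given $(a,\xi,g_1,\dots,g_k)$, the last term of (23) is centered normal with variance at most $\|r\|_2^2\le n\sigma^2$. Since $k\le2n$ and $c_0>\sqrt2$, we conclude that $\max_j|z_j^Tr|\le n\lambda_0$ with high probability.

*Marginal densities.* Let $\nu=N(0,I_n)$ and
$$f(z)=\pi_g^{-k}\prod_{j=1}^k1_{\{g\le g_j\le(1+\eta)g\}}\;E_a\big[h_a(G)1_{\{(z,a)\text{ is good}\}}\big].$$
We have just shown that $\int f\,d\nu^k\to1$.

Fix $I$ with $|I|=i\ge1$, and put $Q'=\sum_{j\notin I}a_j^2$. Dropping the indicator of goodness and integrating out the columns outside $I$ bounds the left side of (17) by $\pi_g^{-i}F_I$, where
$$F_I=E_a\Big[\Big(\frac{Q+D}{Q'+D}\Big)^{(n-1)/2}\exp\Big\{-\frac{\|G_Ia_I\|_2^2}{2(Q'+D)}\Big\}\Big].$$
If $i\le k/2$, then $F_I\le(1+8i/k)^{n/2}\le e^{i\,o(L)}$.

Now let $i>k/2$. Put $\tau=k-i+D$ and $\chi=(k+D)/\tau\ge1$. Then $\tau\le Q'+D\le4\tau$, and the ratio in $F_I$ is at most $4\chi$. The density of $a_I$ is at most $L^ie^{2i}e^{-\|a_I\|_2^2/2}$. A Gaussian integral therefore gives
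$$F_I\le(4\chi)^{(n-1)/2}(CL)^i\det\{I_i+G_I^TG_I/(4\tau)\}^{-1/2}.$$

By interlacing, the left side of (17) vanishes unless $G_I$ has at least $(q-k+i)_+$ singular values no smaller than $\theta\sqrt k/5$. Each of these contributes a factor of at least $\chi/C$ to the determinant, because $1+k/\tau\ge\chi$. So when the marginal does not vanish,
$$F_I\le2^n(CL)^k\,\chi^{(k-i)/2}\,\chi^{(n-1-q)/2}.$$
Here $\chi^{k-i}\le e^i$. Moreover, $\log\chi$ is a convex function of $i\in[0,k]$ that vanishes at zero, so $\log\chi\le(i/k)\log(1+k/D)$. Since $i>k/2$ and $n=o(kL)$, we have $2^n(CL)^k=e^{i\,o(L)}$.

Combining the two ranges of $i$ with (21), we find that (17) holds with
$$\log K=\frac{g^2}2+\frac{n-1-q}{2k}\log(1+k/D)+o(L).$$
In the exact case the middle term is zero, and $K$ does not depend on $D$. In the inexact case,
$$\log(1+k/D)=\log(4k/\sigma^2)\le\ell+C\log(2+R).$$
Also $kg^2=\{1+o(1)\}nR/(1-\theta/4)$. In both cases, (18) and (19) give
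$$\log K\le\Big\{\frac{1-\theta}{(1-\theta/4)^2}+o(1)\Big\}L\le(1-\theta/3)L.$$

As $k=O(sL)$, it follows that $Kk\log k=o(p)$. By Lemma 3, with probability at least $1-\epsilon_k$, some ordered $k$-tuple $T$ of distinct indices outside $S$ has $f(X_T)>0$. For this tuple there is an $a$ such that $(X_T,a)$ is good.

*Feasibility in the exact case.* Consider the minimum of $\|v-X_Th\|_2^2$ over $k$-subsets $T\subset S^c$ and $h\in[1,(1+\eta)^3]^k$. For each $D>0$, it is at most $4nD$ with probability at least $1-\epsilon_k$. Letting $D\downarrow0$ shows that it is zero with at least this probability. The minimum is attained, and a zero residual satisfies (2).

*Feasibility in the inexact case.* For each tuple with $f>0$, draw $a$ from its planted conditional law given those columns and goodness, using independent auxiliary randomness. Let $T$ be the lexicographically first such tuple, and let $r$ be its residual. Goodness gives (2) on $S\cup T$.

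For $j\notin S$, let $r^{(j)}$ be the residual of the first such tuple that avoids $j$, or zero if there is none. Then $r^{(j)}$ is independent of $x_j$ and has norm at most $\sigma\sqrt n$. Moreover, $r^{(j)}=r$ whenever $j\notin T$. Hence the probability that (2) fails outside $S\cup T$ is at most
$$\sum_{j\notin S}\mathrm{pr}\big(|x_j^Tr^{(j)}|>n\lambda_1\big)\le2p^{1-c_1^2/2}\to0.\qquad∎$$

**(3) Choice of the competitor.** Write $B^*=\|u^*\|_1$ and $R^*=R(u^*)$. From $n\le(1-\theta)n^*$, (3) and (4), we get
$$nR^*+\ell\{n-(1-\theta)B^*\}_+\le2(1-\theta)LB^*,\qquad n\le B^*+\frac{2LB^*}{R^*+\ell}.\tag{24}$$

We round $u^*$ so that the shrunken signal stays in $\mathcal B_1$. For $j\in S$, set $u_j=\max(u_j^*,1)$, and then raise $u_j$ to $|\beta_{0,j}|$ if $|\beta_{0,j}|-u_j<1$. Define $b_j=\beta_{0,j}-\operatorname{sgn}(\beta_{0,j})u_j$ on $S$, and $b_j=0$ elsewhere. Then $b\in\mathcal B_1$ and $0\le u_j-u_j^*\le2$.

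Let $B=\|u\|_1\ge\max(s,B^*)$, so that $V=\|u\|_2^2$ in Lemma 4. Since $u_j^2-(u_j^*)^2\le4u_j$, we have $R\le R^*+4\le2L+4$. Also $B\le sR$ and $V\le B^2$. The second inequality in (24) gives
$$\frac{n\log(2+R)}{LB}\le\frac{\log(6+2L)}L+\frac{2\log(6+R^*)}{R^*+\ell}\to0.$$
This verifies (18). The first inequality in (24), together with $4n=o(LB)$, verifies (19).

Lemma 4 now provides a feasible point with $L_1$-norm at most
$$\|\beta_0\|_1-B+(1+1/L)^3\lceil(1-\theta/4)B\rceil\le\|\beta_0\|_1-\theta B/5.$$
The same bound holds for $\|\widehat\beta\|_1$. Consequently,
$$\sqrt s\,\|\widehat\beta-\beta_0\|_2\ge\|(\widehat\beta-\beta_0)_S\|_1\ge\theta B/5\ge\theta s/5.$$
This is incompatible with (6), since $\lambda_0\to0$. The statement about noise covariates therefore follows from Lemma 2. ∎

### Proof of Theorem 3

Let $\Pi$ be the prior on $\mathcal S$ with a uniformly random support and independent nonzero components, uniform on $[1,1+1/L]$. Put $\rho=C\lambda_0=o(1)$, and let $\mathcal A$ be any Euclidean ball of radius $\rho\sqrt s$.

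The supports of two points of $\mathcal S\cap\mathcal A$ differ in at most $4\rho^2s$ places. So at most $2^s(p+1)^{4\rho^2s}=e^{o(sL)}$ supports occur in $\mathcal S\cap\mathcal A$, out of $\binom ps\ge e^{sL}$. Given the support, the volume bound for an $s$-dimensional ball shows that $\mathcal A$ has probability at most $(5\rho L)^s$. Since $n\ge s$, we have $2\log\rho\le-\ell+o(L)$. Therefore
$$\sup_{\mathcal A}\Pi(\mathcal A)\le\exp\{-sL-s\ell/2+o(sL)\}\le\exp[-\{1-o(1)\}n_0\ell/2].$$

Let $\tau^2=\sigma^2+4s$. With high probability, $\|y\|_2^2\le2n\tau^2$. On this event, the density ratio of $N(X\beta_0,\sigma^2I_n)$ to $N(0,\tau^2I_n)$ is at most $(\tau/\sigma)^ne^n\le e^{n\ell/2+2n}$. Under the latter law, the data are independent of $\beta_0$. The success probability averaged over $\Pi$ is thus at most
$$o(1)+e^{n\ell/2+2n}\sup_{\mathcal A}\Pi(\mathcal A).$$
This tends to zero, because $n\le(1-\theta)n_0$ and $\ell\to\infty$. ∎

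### Proof of Theorem 4

(a) By Lemma 2, it suffices to exclude feasible points with $\theta s/100\le k\le m\le c_2s$. For such a point, Lemma 1 with $\mathcal N=\{0\}$ gives
$$(n-c_2s-1)_+\ell\le\{2+o(1)\}c_2sL+Cn.$$
Since $\ell\to\infty$, this implies $n\le\{1+o(1)\}c_2n_0$, a contradiction.

(b) Apply Lemma 4 with $b=0$ and $B=c_2s$. Here $R\asymp1$ and $n\le(1-\theta)B(1+2L/\ell)$. Hence $n=o(LB)$ and $\ell\{n-(1-\theta)B\}_+\le2(1-\theta)LB$, which give (18) and (19). We obtain a feasible point with at most $c_2s$ nonzero components, all outside $S$. Minimizing the $L_1$-norm over the feasible points with the same sign pattern gives the required local minimizer. ∎
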